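\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ug}{\mathbf{u}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{A Short Convergence Proof for Zeroth-Order Optimization with Sparse Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Sparse SZO Optimization}
\institute{}
\maketitle

\begin{abstract}
Stochastic zeroth-order (SZO) methods slow down as the number of perturbed parameters grows. Ohta, Berger, Sokolov and Riezler state that $\bigO(\hat nL/\epsilon^2)$ iterations suffice for an $L$-smooth nonconvex objective if $\hat n$ parameters are perturbed on average. We derive this rate in about a page, from one scalar inequality and one scaling identity for Gaussian integrals. The proof needs no smoothed objective and no separate bounds on the bias and variance of the gradient estimate. The theorem is false as printed, so we prove it in corrected form. For arbitrary masks, the rate holds for the gradient in the perturbed coordinates. Under a condition that the original proof uses without stating it, the rate holds for the full gradient with the printed learning rate. Both bounds concern a random or best iterate. Counterexamples show why the corrections are needed.
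\end{abstract}

\section{Introduction}

Optimization from function values alone is used to attack black-box classifiers \cite{Chen} and to fine-tune language models without backpropagation \cite{Malladi}. The standard method moves along a random Gaussian direction by an amount proportional to a finite difference. Its iteration complexity on smooth nonconvex functions grows linearly with the dimension \cite{NS}. Ohta et al.\ \cite{Ohta} proposed to perturb only the coordinates selected by a mask. Their main theorem replaces the dimension by the average mask size.

The purpose of this paper is to give a short proof of that rate. A descent step with learning rate $h$ along a direction $\ub$ is easy to analyze if $hL\norm{\ub}^2\le 1/4$. A Gaussian direction is unbounded, so this condition can fail. However, $\norm{\ub}^2$ enters the analysis only as a multiplier of two homogeneous polynomials, of degrees $2$ and $4$. In expectation, it multiplies a polynomial of degree $p$ by exactly $\bar n+p$, where $\bar n$ is the mask size. The easy argument therefore works as soon as $hL(\bar n+4)\le 1/4$, which is the learning rate used in the proof of \cite{Ohta}.

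We do not prove the printed statement verbatim, because it is false: a coordinate that is no longer perturbed can keep a large partial derivative forever. Theorem~\ref{thm} is a version that holds for every masking rule. Corollary~\ref{cor}(b) gives the printed conclusion, at some index of the stated order, under the condition that the original proof tacitly uses. Our explicit bound has the same leading term as that of \cite{Ohta}, and its smoothing error is of order $\hat n^2$ instead of $\hat n^3$.

\section{Related Work}

The classical analyses of Nesterov and Spokoiny \cite{NS} and of Ghadimi and Lan \cite{GL} work with a Gaussian smoothing $f_\mu$ of the objective $f$. We take the device of a random output index from \cite{GL}. Smoothing was adapted to sparse perturbations in \cite{Sokolov} and \cite{Ohta}. The proof in \cite{Ohta} requires a formula for $\nabla f_\mu$, a general Gaussian moment bound, comparisons of the values and gradients of $f$ and $f_\mu$, and a bound on the second moment of the estimator. None of these lemmata is used here.

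Avoiding $f_\mu$ is not itself new. One can bound the bias and the second moment of the estimator separately, as in \cite[App.~J]{Lobanov}, and treat the method as biased stochastic gradient descent. Peng et al.\ \cite[App.~B.6]{Peng} use a lemma on Gaussian moments to analyze a variant that rejects uphill steps. The arguments closest to ours are the pathwise descent inequalities of Kozak et al.\ \cite[Prop.~4.3]{Kozak} and Ye \cite[Lemma~1]{Ye}. They write the finite difference as a directional derivative plus a Taylor error, and our inequality \eqref{eq:path} is the same calculation. Both control $h\norm{\ub}^2$ through the design of the algorithm: the first uses directions of fixed length, and the second divides the learning rate by the squared length. Our simplification is that a single classical identity carries this calculation over to the unmodified Gaussian method, with masks of varying size.

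It is also known that masked training must account for the part of the gradient that a mask discards. Mohtashami et al.\ \cite{Mohtashami} do so for first-order methods, and Guo et al.\ \cite{Guo} and Wen et al.\ \cite{Wen} for zeroth-order methods. The retained fraction $\rho$ in Corollary~\ref{cor}(a) comes from these works.

\section{Sparse SZO Optimization of Nonconvex Objectives}
\label{sec:setting}

We minimize $f(\w)=\E_\x[F(\w,\x)]$ over $\w\in\R^n$. The gradient of $f$ is $L$-Lipschitz, so for all $\w$ and $\vb$,
\begin{align}\label{eq:smooth}
|f(\w+\vb)-f(\w)-\langle\nabla f(\w),\vb\rangle|\le \tfrac L2\norm{\vb}^2 .
\end{align}
Let $\odot$ denote the componentwise product. A mask $\m\in\{0,1\}^n$ with $\bar n$ ones defines the sparse perturbation $\ub=\m\odot\ug$, where $\ug\sim\mathcal N(\mathbf 0,\mathbf I)$. As in the update rule analyzed in \cite{Ohta}, the gradient estimate evaluates $f$ itself:
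\begin{align}\label{eq:g}
\g=d\,\ub,\qquad d=\frac{f(\w+\mu\ub)-f(\w)}{\mu},\qquad \mu>0 .
\end{align}

The algorithm starts at a given $\w^{(0)}$. At step $t=0,\dots,T$ it chooses a mask $\m^{(t)}$ of size $\bar n^{(t)}$ and a learning rate $h^{(t)}>0$, both of which may depend on the past. It then draws $k\ge1$ fresh independent estimates \eqref{eq:g} at $\w^{(t)}$ and sets
\[
\w^{(t+1)}=\w^{(t)}-\frac{h^{(t)}}{k}\sum_{j=1}^k\g_j .
\]
This is Algorithm~1 of \cite{Ohta} with \emph{freezing}. The \emph{pruning} variant also sets the masked weights to zero. We mean freezing unless we say otherwise. Throughout, $\hat n$ and $\Delta$ are constants such that
\begin{align}\label{eq:nhat}
\frac1{T+1}\sum_{t=0}^T\bar n^{(t)}\le\hat n \quad\text{almost surely},
\qquad f(\w^{(0)})-\E f(\w^{(T+1)})\le\Delta ,
\end{align}
and $\hat h:=1/(4(\hat n+4)L)$. One may take $\Delta=f(\w^{(0)})-\inf f$. The lower bound on $f_\mu$ assumed in \cite{Ohta} also suffices (Appendix~\ref{app:misc}).

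Theorem~1 of \cite{Ohta} asserts that, for every masking rule, the learning rate $\hat h$ and $\mu=\Omega(\epsilon/(\hat n^{3/2}L))$ give
\begin{align}\label{eq:claim}
\E\norm{\nabla f(\w^{(T)})}^2\le\epsilon^2\qquad\text{for } T=\bigO(\hat nL/\epsilon^2).
\end{align}
The proof of Lemma~3 there equates $\nabla f(\w)$ with $\E[\langle\nabla f(\w),\ub\rangle\ub]$ at an arbitrary point $\w$. This expectation is $\m\odot\nabla f(\w)$, so the argument assumes
\begin{align}\label{eq:tacit}
\m\odot\nabla f(\w)=\nabla f(\w)\qquad\text{for all }\w .
\end{align}
Its descent step also uses, in place of $\hat h$, the learning rates
\begin{align}\label{eq:ht}
h^{(t)}=\frac1{4(\bar n^{(t)}+4)L}.
\end{align}
We treat both choices of learning rate, and our main theorem does not assume \eqref{eq:tacit}. Section~\ref{sec:index} shows that the condition on $\mu$ must be an upper bound, and that the index in \eqref{eq:claim} cannot be prescribed in advance.

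\section{Convergence Analysis without Smoothing}

A sparse perturbation satisfies $\E\norm{\ub}^2=\bar n$. This is the case of degree zero in the following classical identity. All proofs for this section are given in full in the appendix.

\begin{lemma}\label{lem:scale}
If $\phi$ is a homogeneous polynomial of degree $p$, then
\[
\E\bigl[\norm{\ub}^2\phi(\ub)\bigr]=(\bar n+p)\,\E[\phi(\ub)] .
\]
\end{lemma}

Together with \eqref{eq:smooth}, this bounds the expected progress of one step.

\begin{lemma}\label{lem:step}
Fix $\w$, a mask $\m$ of size $\bar n$, and $0<h\le 1/(4(\bar n+4)L)$. The next iterate $\w^+$ satisfies
\[
\E f(\w^+)\le f(\w)-\frac h4\norm{\m\odot\nabla f(\w)}^2+\frac3{64}\mu^2L\bar n .
\]
\end{lemma}

The error term is linear in $\bar n$, so its sum over a run depends only on the average mask size. This yields the main result.

\begin{theorem}\label{thm}
Use the learning rates \eqref{eq:ht}. Alternatively, if $\bar n^{(t)}\le\hat n$ for all $t$, use the constant rate $\hat h$. After the run, draw $\tau\in\{0,\dots,T\}$ with probabilities proportional to $h^{(t)}$. Then, for every masking rule and every $k\ge1$,
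\begin{align}\label{eq:main}
\E\norm{\m^{(\tau)}\odot\nabla f(\w^{(\tau)})}^2
\le\frac{16(\hat n+4)L\Delta}{T+1}+\frac34\mu^2L^2\hat n(\hat n+4).
\end{align}
\end{theorem}

For comparison, the final estimate in \cite{Ohta} has the same first term, with the gap measured by $f_\mu$, and the second term $\frac12\mu^2L^2(\hat n+4)^2(\hat n+\frac{11}2)$.

\begin{corollary}\label{cor}
Let $0<\mu\le\epsilon/((\hat n+4)L)$ and $T+1\ge 64(\hat n+4)L\Delta/\epsilon^2$.
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm}, the left side of \eqref{eq:main} is at most $\epsilon^2$. If, for a constant $\rho>0$, the run satisfies $\norm{\m^{(t)}\odot\nabla f(\w^{(t)})}^2\ge\rho\norm{\nabla f(\w^{(t)})}^2$ for all $t$, then $\E\norm{\nabla f(\w^{(\tau)})}^2\le\epsilon^2/\rho$.
\item[(b)] Suppose every mask satisfies \eqref{eq:tacit}; individual mask sizes may exceed $\hat n$. With the constant rate $\hat h$, and with either freezing or pruning,
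\[
\min_{0\le t\le T}\E\norm{\nabla f(\w^{(t)})}^2
\le\frac1{T+1}\sum_{t=0}^T\E\norm{\nabla f(\w^{(t)})}^2\le\epsilon^2 .
\]
\end{enumerate}
\end{corollary}

Part (b) is \eqref{eq:claim} at some index of order $\hat nL/\epsilon^2$. The allowed range of $\mu$ includes the scale $\epsilon/(\hat n^{3/2}L)$ used in \cite{Ohta}.

\section{Variants of the Algorithm}

\subsection{Pruning instead of freezing}
Pruning can increase $f$ between two applications of Lemma~\ref{lem:step}. Theorem~\ref{thm} holds with the same proof if the expected total of these increases is added to $\Delta$. Some such term is needed. Take $f(\w)=\frac12\norm{\w-\one}^2$ on $\R^2$, start at the origin, and alternate the masks $(1,0)$ and $(0,1)$. Pruning returns every iterate to the origin, where the masked gradient has norm $1$.

\subsection{Two-sided differences and sampled losses}
Lemma~\ref{lem:step} uses the definition of $d$ only through the bound $|d-\langle\nabla f(\w),\ub\rangle|\le\frac{\mu L}2\norm{\ub}^2$. By \eqref{eq:smooth}, the two-sided quotient $(f(\w+\mu\ub)-f(\w-\mu\ub))/(2\mu)$ satisfies the same bound, so all results of Section~4 hold for it unchanged.

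One may also evaluate an $L$-smooth loss $F(\cdot,\x)$ at a fresh sample $\x$ in place of $f$. Suppose $\E_\x\norm{\nabla F(\w,\x)-\nabla f(\w)}^2\le\sigma^2$ for all $\w$, and the learning rates are deterministic. Then \eqref{eq:main} holds with its second term doubled and $6\sigma^2$ added. At these learning rates a term in $\sigma^2$ cannot be avoided. Appendix~\ref{app:misc} proves both statements.

\section{Counterexamples}

The following examples explain where our statements differ from \eqref{eq:claim}. They are not used in the convergence proof. In each of them $L=1$.

\subsection{The full gradient under arbitrary masks}
Let $f(\w)=\frac12\norm{\w-\one}^2$ on $\R^2$ and $\w^{(0)}=\mathbf 0$. Take $s$ dense steps and use the mask $(1,0)$ from then on. The estimate
\[
\g=\bigl(\langle\w-\one,\ub\rangle+\tfrac\mu2\norm{\ub}^2\bigr)\ub
\]
has mean $\m\odot(\w-\one)$. Each dense step therefore multiplies $\E[1-w_2]$ by $1-h^{(t)}$, which is at least $15/16$ for both $\hat h$ and \eqref{eq:ht}. Afterwards $w_2$ is frozen, or pruned to $0$. By Jensen's inequality,
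\[
\E\norm{\nabla f(\w^{(t)})}^2\ge(15/16)^{2s}\qquad\text{for all $t$, $\mu$ and $k$.}
\]
Thus \eqref{eq:claim} fails at every index once $\epsilon<(15/16)^s$.

\subsection{The constant learning rate under arbitrary masks}
Let $f(\w)=\frac12\norm{\w}^2$ on $\R^{T+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_T$. Take $k=1$, $\w^{(0)}=\mathbf e_0$, $\m^{(0)}=\one$, and $\m^{(t)}=\mathbf e_t$ for $1\le t\le T$. Then \eqref{eq:nhat} holds with $\hat n=2$ and $\Delta=1/2$. With the constant rate $\hat h=1/24$, the first step sets each coordinate $t\ge1$ to
\[
-\hat h\bigl(u_0+\tfrac\mu2\norm{\ug}^2\bigr)u_t ,
\]
where it stays until step $t$. Its second moment is at least $\hat h^2$, because the cross term is odd in $u_0$. Hence $\E\norm{\m^{(t)}\odot\nabla f(\w^{(t)})}^2\ge1/576$ for all $t\le T$, whatever $T$ and $\mu$ are. So $\hat h$ cannot replace \eqref{eq:ht} in general, even for the masked gradient.

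\subsection{The output index and the smoothing parameter}
\label{sec:index}
Let $n=1$, $f(w)=\cos w$ and $h=1/20$, without masking. Here \eqref{eq:tacit} holds and $\Delta=2$. The estimate satisfies $|g|\le u^2$ and $\E g=-e^{-\mu^2/2}\sin w$. A step therefore applies the Lipschitz map $\Phi(w)=w+he^{-\mu^2/2}\sin w$ and adds noise of second moment at most $3h^2/k$.

Fix any $T$ and $\mu$. Since $\Phi$ fixes $0$ and $\pi$, the intermediate value theorem gives a starting point that is mapped to $\pi/2$ by $T$ applications of $\Phi$. By induction over the steps, $w^{(T)}\to\pi/2$ in mean square as $k\to\infty$, and so $\E[f'(w^{(T)})^2]\to1$. Thus for $\epsilon<1$, no index chosen from $\hat n,L,\Delta,\mu,\epsilon$ alone guarantees \eqref{eq:claim}.

We also have $|g|\le2|u|/\mu$. A run of fixed length started at $\pi/2$ therefore stays there in the limit $\mu\to\infty$. Hence $\mu$ must be bounded from above.

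\section{Conclusion}

The iteration complexity $\bigO(\hat nL/\epsilon^2)$ of sparse SZO optimization follows from the smoothness inequality and the scaling of Gaussian integrals. The proof also explains the constant in the learning rate: the $4$ in $\bar n+4$ is the degree of the squared Taylor error. The guarantee covers the perturbed coordinates for every masking rule, and it extends to the full gradient to the extent that the masks retain it.

\begin{thebibliography}{13}

\bibitem{Chen}
Chen, P.Y., Zhang, H., Sharma, Y., Yi, J., Hsieh, C.J.: ZOO: Zeroth order optimization based black-box attacks to deep neural networks without training substitute models. In: AISec (2017)

\bibitem{GL}
Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization \textbf{23}(4), 2341--2368 (2013)

\bibitem{Guo}
Guo, W., Long, J., Zeng, Y., et al.: Zeroth-order fine-tuning of LLMs with extreme sparsity. arXiv:2406.02913 (2024)

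\bibitem{Kozak}
Kozak, D., Molinari, C., Rosasco, L., Tenorio, L., Villa, S.: Zeroth order optimization with orthogonal random directions. arXiv:2107.03941 (2021)

\bibitem{Lobanov}
Lobanov, A., Gasnikov, A., Stonyakin, F.: Highly smoothness zero-order methods for solving optimization problems under PL condition. arXiv:2305.15828 (2023)

\bibitem{Malladi}
Malladi, S., Gao, T., Nichani, E., Damian, A., Lee, J.D., Chen, D., Arora, S.: Fine-tuning language models with just forward passes. In: NeurIPS (2023)

\bibitem{Mohtashami}
Mohtashami, A., Jaggi, M., Stich, S.U.: Masked training of neural networks with partial gradients. In: AISTATS (2022), arXiv:2106.08895

\bibitem{NS}
Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics \textbf{17}, 527--566 (2017)

\bibitem{Ohta}
Ohta, M., Berger, N., Sokolov, A., Riezler, S.: Sparse perturbations for improved convergence in stochastic zeroth-order optimization. arXiv:2006.01759 (2020)

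\bibitem{Peng}
Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550 (2026)

\bibitem{Sokolov}
Sokolov, A., Hitschler, J., Ohta, M., Riezler, S.: Sparse stochastic zeroth-order optimization with an application to bandit structured prediction. arXiv:1806.04458 (2018)

\bibitem{Wen}
Wen, Z., Song, X., Wang, J., Luo, P., Zeng, J., Li, D., Sun, T.: Wanda-guided sparse perturbations for efficient zeroth-order optimization. arXiv:2611.16317 (2026)

\bibitem{Ye}
Ye, H.: High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. arXiv:2605.26547, version of June 2026

\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof for Lemma \ref{lem:scale}}
\begin{proof}
The case $\bar n=0$ is trivial. Otherwise restrict $\phi$ to the $\bar n$ perturbed coordinates. For $\lambda>0$, the substitution $\vb\mapsto\vb/\sqrt\lambda$ gives
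\[
\int_{\R^{\bar n}}\phi(\vb)\,e^{-\lambda\norm{\vb}^2/2}\,\mathrm d\vb
=\lambda^{-(\bar n+p)/2}\int_{\R^{\bar n}}\phi(\vb)\,e^{-\norm{\vb}^2/2}\,\mathrm d\vb .
\]
Differentiate at $\lambda=1$, which the Gaussian decay permits. \qed
\end{proof}

\subsection{Proof for Lemma \ref{lem:step}}
\begin{proof}
Let $Q(\g)=-h\langle\nabla f(\w),\g\rangle+\frac L2h^2\norm{\g}^2$. By \eqref{eq:smooth} and the convexity of $Q$,
\[
f(\w^+)-f(\w)\le Q\Bigl(\frac1k\sum_j\g_j\Bigr)\le\frac1k\sum_jQ(\g_j).
\]
It therefore suffices to bound $\E Q(\g)$ for a single estimate $\g=d\,\ub$. Put
\[
a=\langle\nabla f(\w),\ub\rangle,\qquad b=\tfrac{\mu L}2\norm{\ub}^2,\qquad \theta=2hL\norm{\ub}^2 .
\]
By \eqref{eq:smooth}, $|d-a|\le b$. Hence $-2ad\le b^2-a^2$ and $d^2\le2a^2+2b^2$, so
\begin{align}\label{eq:path}
Q(\g)=\frac h2\Bigl(-2ad+\frac\theta2d^2\Bigr)
\le\frac h2\bigl((\theta-1)a^2+(\theta+1)b^2\bigr).
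\end{align}
The polynomials $a^2$ and $b^2$ are homogeneous in $\ub$ of degrees $2$ and $4$, and $2hL(\bar n+4)\le\frac12$. Lemma~\ref{lem:scale} thus gives $\E[\theta a^2]\le\frac12\E[a^2]$ and $\E[\theta b^2]\le\frac12\E[b^2]$, so
\[
\E Q(\g)\le-\frac h4\,\E[a^2]+\frac{3h}4\,\E[b^2] .
\]
Finally, $\E[a^2]=\norm{\m\odot\nabla f(\w)}^2$, and Lemma~\ref{lem:scale} with $\phi=\norm{\cdot}^2$ gives
$h\,\E[b^2]=\frac14h\mu^2L^2\bar n(\bar n+2)\le\frac1{16}\mu^2L\bar n$. \qed
\end{proof}

\subsection{Proof for Theorem \ref{thm}}
\begin{proof}
Since $|d|\le|a|+b$ and $\nabla f$ grows at most linearly, every iterate has a finite second moment, by induction. All expectations below are therefore finite.

Write $G_t=\norm{\m^{(t)}\odot\nabla f(\w^{(t)})}^2$. Apply Lemma~\ref{lem:step} at each step, conditionally on everything that precedes the perturbations of that step. Summing and using \eqref{eq:nhat} gives
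\[
\E\sum_{t=0}^Th^{(t)}G_t\le4\Delta+\frac3{16}\mu^2L(T+1)\hat n .
\]
Moreover, $\sum_th^{(t)}\ge(T+1)\hat h$. This is an equality for the constant rate, and for \eqref{eq:ht} it follows from \eqref{eq:nhat} because $x\mapsto1/(x+4)$ is convex and decreasing. Hence
\[
\E G_\tau=\E\,\frac{\sum_th^{(t)}G_t}{\sum_th^{(t)}}
\le\frac1{\hat h}\Bigl(\frac{4\Delta}{T+1}+\frac3{16}\mu^2L\hat n\Bigr),
\]
which is \eqref{eq:main}. \qed
\end{proof}

\subsection{Proof for Corollary \ref{cor}}
\begin{proof}
(a) The two terms in \eqref{eq:main} are at most $\epsilon^2/4$ and $3\epsilon^2/4$. Dividing by $\rho$ gives the second claim.

(b) Let $S$ be the set of coordinates $i$ for which $\partial_if$ is not identically zero. By \eqref{eq:tacit}, every mask contains $S$. Thus $|S|\le\hat n$, and pruning never affects $S$. Since $f$ depends only on the coordinates in $S$, these coordinates of the iterates form an unmasked run of the algorithm on $\R^S$. Apply (a) to that run with the constant rate $\hat h$, for which $\tau$ is uniform and independent of the run. \qed
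\end{proof}

\subsection{Miscellaneous}
\label{app:misc}

\paragraph{The lower bound assumed in \cite{Ohta}.}
Let $f_\mu(\w)=\E f(\w+\mu\ub)$ for any one of the masks used, and suppose $f_\mu\ge f_\mu^\star$ along the run. That mask has size $\bar n\le(T+1)\hat n$, and \eqref{eq:smooth} gives $|f_\mu-f|\le\mu^2L\bar n/2$. We may therefore take
\[
\Delta=f_\mu(\w^{(0)})-f_\mu^\star+\mu^2L(T+1)\hat n .
\]
So \eqref{eq:main} holds with $f_\mu(\w^{(0)})-f_\mu^\star$ in place of $\Delta$ and $67/4$ in place of $3/4$. Corollary~\ref{cor} holds with the same replacement of $\Delta$ if the bound on $\mu$ is divided by $5$.

\paragraph{Sampled losses.}
Condition on the sample $\x$, which is independent of the perturbations, and put $\xi=\nabla F(\w,\x)-\nabla f(\w)$. Smoothness of $F(\cdot,\x)$ gives $(d-a)^2\le2b^2+2\langle\xi,\ub\rangle^2$. The two terms are nonnegative and homogeneous of degrees $4$ and $2$, so the proof of Lemma~\ref{lem:step} applies with their sum in place of $b^2$. After averaging over $\x$, its error term becomes $\frac3{32}\mu^2L\bar n+\frac32h\sigma^2$. Summing and dividing by $\frac14\sum_th^{(t)}$ gives the stated bound.

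For the converse, take $n=k=1$ and $F(w,x)=\frac12w^2+\sigma xw$, where $x=\pm1$ is a fair sign. Each new iterate is the sum of $-h\sigma xu^2$ and a term that does not involve the current $x$. These are uncorrelated, so $\E[f'(w^{(t)})^2]\ge3h^2\sigma^2$ for every $t\ge1$.

\end{document}
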